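# Designing Categories for Coarse Q-learning: How Many Classes Does Learning Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coarse Q-learner values each similarity class at the average payoff it has delivered, and can earn less than an informed oracle who ranks the same classes. We ask how many classes close this gap when an informed designer chooses the partition. With bounded mean payoffs, bounded expected menu size and sufficiently rare individual alternatives, $2h-1$ classes come arbitrarily close to the best oracle with $h$ classes, while $2h-2$ may not. At high sensitivity, learning reaches this payoff with positive probability from every prior. It does so almost surely if the designer may revise the partition for finitely many periods, using one auxiliary class. Merely splitting the oracle's classes is not enough in general. Without the rarity assumption, suppose every menu has a unique best alternative and $h$ classes represent first-best choice. Then $2^h-1$ classes suffice to learn it in the same sense, and this bound is also tight.

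**Keywords:** Categorization, Reinforcement Learning, Valuation Equilibrium. **JEL Codes:** C73, D83, D91.

## 1 Introduction

Clara buys coffee wherever she happens to be, and remembers each purchase only by its label. There are four coffees, of qualities 1, 2, 3 and 4. Four shops in ten stock only coffee 2, and four in ten stock only coffee 3. One in ten offers a choice between 1 and 2, and one in ten between 3 and 4. A certifier labels coffees 2 and 4 *gold* and the others *silver*, so gold is the right choice whenever there is a choice to make. Yet most of Clara's gold purchases are coffee 2 and most of her silver purchases are coffee 3. Her long-run average is at most $7/3$ for gold and at least $8/3$ for silver, and she learns to prefer the wrong label.

Clara is a coarse Q-learner in the sense of Jehiel and Satpathy (2026). They distinguish two welfare costs of categories. *Coarse representation* restricts even an informed oracle, who must rank classes rather than alternatives. *Coarse learning* adds a further loss, because experienced averages need not reproduce the oracle's ranking. They show that this second loss can persist when the categories permit efficient choice, and that reweighting observations does not remove it in general.

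Their partition is exogenous. Clara's certifier, however, could use three labels, $\{1\}$, $\{2,3\}$ and $\{4\}$, and she would then learn to choose correctly. Is the learning loss an accident of badly chosen categories, or does a learner need far richer categories than an oracle? Richness matters because the purpose of categories is to keep few valuations.

Our main result answers this question for problems in which expected menu size is bounded and each alternative is rarely available. Whatever an oracle earns with $h$ classes, a learner can earn, up to an arbitrarily small error, with $2h-1$ suitably chosen classes (Theorem 1). The oracle need not be efficient, and availability may be correlated with payoffs in any way. The number $2h-1$ cannot be lowered (Theorem 2). In such problems, coarse learning therefore costs at most one extra bit in the description of an alternative.

The designer must be willing to pool alternatives that the oracle keeps apart. For any budget of classes, there is a problem in which two classes represent efficient choice, but no refinement of them within the budget does appreciably better than random choice (Theorem 3). Grouping alternatives by payoff fails there too. Three classes, one of which mixes winners with losers, attain the first best.

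The answer changes when single alternatives can be frequent. If every menu has a unique best alternative and $h$ classes represent first-best choice, then $2^h-1$ classes suffice to learn it, however many alternatives there are. Some problems require exactly that many (Theorem 4).

These are results about what categories can achieve. The designer knows the problem and may use any partition. With a fixed partition and high sensitivity, the good outcome has positive probability from every prior, and probability close to one from a confident, accurate prior. To obtain probability one we use an auxiliary class and finitely many revisions. Section 2 gives the model, Section 3 the results, and Section 4 the related literature. Proofs are in the appendix.

## 2 Model

### 2.1 Primitives and learning

A decision problem $\mathcal T$ has a finite set $\mathcal A$ of alternatives and a distribution $f$ over nonempty menus $\psi\subseteq\mathcal A$. Alternative $a$ is available with probability $f_a:=\sum_{\psi\ni a}f(\psi)>0$. Its rewards have finite variance and mean $\mu_a\in[0,1]$, whatever the menu. Menus and rewards are mutually independent and i.i.d. over time. For nonempty $B\subseteq\mathcal A$, let $\mu(B)$ be the unweighted average of $\mu_a$ over $B$.

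Given a partition $\mathcal S$ of $\mathcal A$, Clara keeps one valuation $v_k(s)$ per class. In period $k$ she chooses a class $s_k$ that meets the menu, with probability proportional to $\exp(\beta v_k(s))$. The *sensitivity* $\beta\in[0,\infty)$ is fixed. She draws an available member of $s_k$ uniformly and observes its reward $r_k$. Valuations are sample averages:

$$v_k(s)=\frac{\kappa_s v_0(s)+\sum_{t<k}\mathbf 1\{s_t=s\}\,r_t}{n_k(s)},\qquad n_k(s):=\kappa_s+\sum_{t<k}\mathbf 1\{s_t=s\}.$$

The initial valuations and the weights $\kappa_s>0$ form her *prior*. This is Coarse Q-learning with harmonic visit counts, as in Jehiel and Satpathy (2026).

Let $g_s(\mathbf v)$ be the expected reward conditional on choosing $s$ at valuations $\mathbf v$. A fixed point of $g$ is a *smooth valuation equilibrium* (SVE). Stability refers to the dynamics $\dot{\mathbf v}=g(\mathbf v)-\mathbf v$. We write $\bar r_k:=k^{-1}\sum_{t<k}r_t$.

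### 2.2 The oracle and the learner

A *ranking* is a map $c$ from $\mathcal A$ to integer labels. Its classes are its nonempty level sets. Let $\psi^c$ be the set of members of $\psi$ with the highest label. Always choosing the highest available class yields

$$W(c):=\sum_\psi f(\psi)\,\mu(\psi^c).$$

The *oracle value* $W^{\rm or}(K)$ is the maximum of $W(c)$ over rankings with at most $K$ classes. Thus $W^{\rm or}(1)$ is the payoff of uniformly random choice. The first best is $W^*:=\sum_\psi f(\psi)\max_{a\in\psi}\mu_a$.

The *learning value* $W^{\rm le}(K)$ is the supremum of the numbers $w$ such that
$$\Pr\big(\liminf_k\bar r_k\ge w\big)>0$$
for some partition with at most $K$ classes, some sensitivity and some prior. Logit choice is a mixture of strict rankings of the classes, so $W^{\rm le}(K)\le W^{\rm or}(K)$. We seek inequalities in the other direction.

## 3 Results

We first identify rankings that learning can sustain, and then count the classes needed to construct them.

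### 3.1 Self-sustaining rankings

For a class $s$ of a ranking $c$, let $\lambda_s:=\sum_{\psi:\,\psi^c\subseteq s}f(\psi)$ be its choice frequency. Define

$$I_s:=\begin{cases}\Big\{\lambda_s^{-1}\sum_{\psi:\,\psi^c\subseteq s}f(\psi)\,\mu(\psi^c)\Big\},&\lambda_s>0,\\[4pt] \big[\min_{a\in s}\mu_a,\ \max_{a\in s}\mu_a\big],&\lambda_s=0.\end{cases}$$

**Definition 1.** A ranking is *self-sustaining* if $\max I_s<\min I_{s'}$ whenever $s$ is ranked below $s'$.

A chosen class must earn its place through the payoffs it delivers. A class that is never chosen must keep its place whichever of its members are sampled. The second requirement matters because rare logit mistakes determine the valuation of such a class and can overturn a ranking (Jehiel and Satpathy, 2026, Online Appendix E.1).

A *revision rule* reassigns alternatives among classes between periods, as a function of the history. Each class keeps its valuation and its count.

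**Proposition 1.** *Let $c$ be self-sustaining and let $\varepsilon>0$. The following hold for all sufficiently large $\beta$.*

*(i) Under the partition of $c$, and from every prior, $\liminf_k\bar r_k\ge W(c)-\varepsilon$ with positive probability. If $v_0(s)\in I_s$ for all $s$, this probability tends to one as $\min_s\kappa_s\to\infty$.*

*(ii) There is a revision rule, using one auxiliary class, with the following property. From every prior, almost surely, the partition is that of $c$ from some date on and $\liminf_k\bar r_k\ge W(c)-\varepsilon$.*

*(iii) If $\lambda_s>0$ for every class, then (i) and (ii) remain true when we also require the valuations of the classes of $c$ to converge to a locally asymptotically stable SVE.*

### 3.2 Large problems

Call a problem *$(M,\eta)$-diffuse* if its expected menu size $\sum_a f_a$ is at most $M$ and $f_a\le\eta$ for every $a$.

**Theorem 1** (Sufficiency of $2h-1$ classes). *Fix $h\ge1$, $M\ge1$ and $\varepsilon>0$. There is $\eta>0$ such that every $(M,\eta)$-diffuse problem has a self-sustaining ranking $c$ with at most $2h-1$ classes, all with $\lambda_s>0$, and with $W(c)\ge W^{\rm or}(h)-\varepsilon$. All parts of Proposition 1 apply to $c$. In particular,*

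$$W^{\rm le}(2h-1)\ \ge\ W^{\rm or}(h)-\varepsilon .$$

The number of classes does not depend on $\varepsilon$. By comparison, sorting alternatives into payoff intervals of width $\varepsilon$ takes about $1/\varepsilon$ classes.

To see where $2h-1$ comes from, take a run of oracle classes whose average payoffs are in the wrong order. Merging them would correct the averages but destroy the comparisons the oracle needs. Instead, cut each class at the common mean of the run, into a low part and a high part. List the low parts in the oracle's order, do the same with the high parts, and match the two lists so that deficits offset surpluses. Start a new class whenever either list moves to its next oracle class. Each list does so $h-1$ times, which gives $2h-1$ classes.

Whenever this procedure ties or reverses two alternatives that the oracle ranked strictly, the oracle had preferred the worse one. Welfare therefore does not fall. Two difficulties remain. The new classes change Clara's choices, and hence the weights used in the matching. Also, the matching leaves several classes with equal averages, and logit choice would mix among them. The proof handles the first by a fixed-point argument and the second by adding poor alternatives to the classes at rapidly decreasing rates.

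Theorem 1 applies to any problem if identical units of an alternative may carry different labels. In the *$N$-fold replica* $\mathcal T^N$, each alternative is replaced by $N$ copies. A menu is formed by drawing $\psi$ from $f$ and then, independently, one uniform copy of each member. The replica is $(|\mathcal A|,1/N)$-diffuse, and its oracle can give all copies of an alternative the same label. This gives the following.

**Corollary 1.** *For every problem $\mathcal T$ and every $h$, $\ \liminf_{N\to\infty}W^{\rm le}_{\mathcal T^N}(2h-1)\ge W^{\rm or}_{\mathcal T}(h)$.*

One class fewer can leave a loss that does not vanish as alternatives become rare.

**Theorem 2** (Necessity of $2h-1$ classes). *For every $h\ge2$ there is a problem $\mathcal T$, with menus of size at most two, such that every replica $\mathcal T^N$ has $W^{\rm or}(h)=W^*$ and the following property. For every partition with at most $2h-2$ classes, every sensitivity and every prior,*

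$$\limsup_k\bar r_k\le W^*-\frac1{2400\,h^2}\qquad\text{almost surely.}$$

The bound does not presume that learning converges. Neither indifference nor cycling can make up for the missing class.

### 3.3 Splitting versus pooling

A natural response to a misleading category is to subdivide it. Another is to group alternatives of similar quality. Neither gives any bound like that of Theorem 1.

**Theorem 3.** *Fix $K\ge2$ and $\delta\in(0,1)$. There is a problem $\mathcal T$, with menus of size at most two and a unique best alternative in each, in which a two-class ranking $\ell$ attains $W^*$ and the following holds. In any replica $\mathcal T^N$, take a partition with at most $K$ classes that either refines $\ell$ or consists of payoff intervals. For every sensitivity and prior, almost surely,*

$$\limsup_k\bar r_k\le W^{\rm or}(1)+\delta\,\big(W^*-W^{\rm or}(1)\big).$$

By the next theorem, three classes attain the first best in the same problem.

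### 3.4 Frequent alternatives

The matching behind Theorem 1 divides sampling weight finely among classes. A frequent alternative cannot be divided, and it can dominate the average of whichever class contains it. The number of classes needed for efficiency is still bounded in terms of $h$ alone, but the bound is exponential.

**Theorem 4.**

*(i) Suppose every supported menu has a unique best alternative and $W^{\rm or}(h)=W^*$. Then some self-sustaining ranking with at most $2^h-1$ classes attains $W^*$. Hence $W^{\rm le}(2^h-1)=W^*$.*

*(ii) For every $h\ge2$ there is such a problem, with menus of size at most two, in which $W^{\rm le}(2^h-2)<W^*$.*

The construction forms a middle class from the poor members of the oracle's top class and the good members of its bottom class. The cutoff between poor and good is chosen to equal the average of this middle class. What remains above the cutoff involves one oracle class fewer, and so does what remains below. Repeating the step on both sides gives $2^h-1$ classes.

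## 4 Related Literature

Jehiel and Samet (2007) introduce valuation equilibrium, including a variant in which classes depend on an aspiration level. Jehiel and Satpathy (2026) supply the learning model, the oracle benchmark and the inequality $W^{\rm le}\le W^{\rm or}$, which they prove partition by partition. Satpathy (2026) extends the separation of representation loss from learning loss to Markov decision problems. These two papers compare learner and oracle on a given partition, whereas we optimize over partitions of a given size.

Parts (i) and (iii) of Proposition 1 are close to their results on the stability of strict equilibria and on convergence with positive probability. We give a short direct proof for completeness. Part (ii) uses a one-dimensional form of Blackwell's (1956) approachability argument. The contribution of this paper lies in Theorems 1–4.

Fryer and Jackson (2008), Mohlin (2014) and Jehiel and Weber (2025) study categories chosen to minimize prediction error, an objective that favors homogeneous classes. Our categories are chosen for the decisions they induce, and some are deliberately heterogeneous. Pooling oppositely ordered items also appears in the disclosure problem of Rayo and Segal (2010), whose receiver is Bayesian and evaluates one prospect at a time. McAfee (2002) studies how well a few classes perform in matching. Measuring the cost of a simple procedure by the extra resources that offset it follows Bulow and Klemperer (1996).

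The lower bounds build on Simpson's (1951) paradox. Lemma B.1 combines two classical devices. One is isotonic regression (Ayer et al., 1955). The other is the pairing of positive and negative deviations by cumulative moment, familiar from Skorokhod's (1965) embedding.

## 5 Conclusion

In diffuse problems, the welfare cost of coarse learning can be offset by fewer than twice as many categories, and the worst-case count is exactly $2h-1$. When alternatives can be frequent and best alternatives are unique, the worst-case count for first-best choice is exactly $2^h-1$. In both cases, good categories for a learner may have to pool alternatives that an oracle would separate.

Two questions remain open. We do not know whether, in diffuse problems, a fixed partition of size bounded in terms of $h$ can secure the oracle's payoff with probability one. Nor do we model how Clara could discover the categories without a designer.

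## Appendix

## A Averaging and lock-in

This section proves Proposition 1. We allow the partition in period $t$ to depend on the history $\mathcal F_t$ before that period. Let $g_{s,t}\in[0,1]$ be the expected reward given $\mathcal F_t$ and $s_t=s$. With a fixed partition, $g_{s,t}=g_s(\mathbf v_t)$. Put

$$X_k(s):=\sum_{t<k}\mathbf 1\{s_t=s\}(r_t-g_{s,t}),$$

and let $V$ be one plus the largest reward variance. For $T\le k$,

$$n_k(s)v_k(s)=n_T(s)v_T(s)+\sum_{t=T}^{k-1}\mathbf 1\{s_t=s\}\,g_{s,t}+X_k(s)-X_T(s).\tag{1}$$

**Lemma A.1.**

*(i) For every stopping time $T$ and $\delta>0$, on $\{T<\infty\}$,*
$$\Pr\Big(\sup_{k\ge T}\frac{|X_k(s)-X_T(s)|}{n_k(s)}>\delta\ \Big|\ \mathcal F_T\Big)\le\frac{4V}{\delta^2\,n_T(s)}.$$

*(ii) Almost surely, every class that is never empty is chosen infinitely often and satisfies $X_k(s)/n_k(s)\to0$. The limit points of its valuation lie in $[\liminf_t g_{s,t},\ \limsup_t g_{s,t}]$.*

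*(iii) Almost surely, $\bar r_k-k^{-1}\sum_{t<k}\mathbb E[r_t\mid\mathcal F_t]\to0$.*

*Proof.* Suppress $s$, and consider the martingale $Z_k:=\sum_{t<k}(X_{t+1}-X_t)/(n_t+1)$. Its increments after $T$ have total conditional variance at most $V\sum_{j\ge1}(n_T+j)^{-2}\le V/n_T$. Since $X_{t+1}-X_t=n_{t+1}(Z_{t+1}-Z_t)$, summation by parts gives

$$|X_k-X_T|\le 2n_k\sup_{j\ge T}|Z_j-Z_T|.$$

Doob's inequality yields (i).

Taking $T=0$ in (1) now shows that valuations are almost surely bounded. A class that is never empty therefore has choice probabilities bounded away from zero along the path. By the conditional Borel–Cantelli lemma, it is chosen infinitely often. Since $Z_k$ converges, Kronecker's lemma gives $X_k/n_k\to0$, and (1) gives the rest of (ii). Part (iii) is the strong law for martingale differences with bounded variance. □

*Proof of Proposition 1.* Let $c$ have $K$ classes. Choose $\delta>0$ so that the intervals $I_s$ are at least $5\delta$ apart, and set

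$$B_j:=\{\mathbf v:\ \operatorname{dist}(v_s,I_s)\le j\delta\text{ for every class }s\text{ of }c\},\qquad j=1,2.$$

On $B_2$, valuations are ordered as in $c$, with gaps of at least $\delta$. The highest available class is then chosen with probability at least $1-Ke^{-\beta\delta}$. If $\lambda_s>0$, it follows that $g_s$ converges to the point $I_s$, uniformly on $B_2$, as $\beta\to\infty$. If $\lambda_s=0$, then $g_s\in I_s$ always. So for large $\beta$ we have $g(B_2)\subseteq B_1$, and the expected reward on $B_2$ is at least $W(c)-\varepsilon$. By Lemma A.1(iii), it suffices to study the event that, from some date on, the partition is that of $c$ and $\mathbf v_k\in B_2$.

*Step 1: Lock-in.* Suppose $\mathbf v_T\in B_1$ at a stopping time $T$, and the partition of $c$ is used for as long as valuations stay in $B_2$. By (1), $v_k(s)$ is a convex combination of $v_T(s)$ and past values of $g_s$, plus a noise term. If every noise term is at most $\delta$ in absolute value, induction gives $\mathbf v_k\in B_2$ for all $k\ge T$. By Lemma A.1(i), this has conditional probability at least

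$$1-\frac{4KV}{\delta^2\min_s n_T(s)}.\tag{2}$$

Taking $T=0$ proves the second claim of (i).

*Step 2: Reaching $B_1$.* Each $I_s$ lies in the convex hull of the mean payoffs in $s$. We can therefore fix a finite sequence of alternatives in which every class occurs as often as we like, with average mean payoff within $\delta/2$ of $I_s$. If every class occurs often enough, then (2) is positive at the end of the sequence. By the weak law of large numbers, the rewards along the sequence also bring valuations into $B_1$ with positive probability. Given any rewards, Clara follows the sequence with positive probability, because $\beta<\infty$ and every $f_a>0$. This proves (i).

*Step 3: Revision.* Fix points $\theta_s\in I_s$. The designer uses $c$ until valuations are outside $B_2$. She then runs a *repair phase* until they are in $B_1$, returns to $c$, and repeats. During a repair, class $s$ keeps its members with $\mu_a\le\theta_s$ if $v_k(s)>\theta_s$, and its members with $\mu_a\ge\theta_s$ otherwise. All other alternatives go to the auxiliary class. No class of $c$ is ever empty.

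Suppose a repair lasts forever, and consider a date $k$ in it with $v_k(s)>\theta_s$. Apply (1) from the last earlier date of the repair at which $v(s)\le\theta_s$, or from its start if there is none. After that date $g_{s,t}\le\theta_s$, so

$$n_k(s)\big(v_k(s)-\theta_s\big)\le O(1)+2\max_{j\le k}|X_j(s)|=o\big(n_k(s)\big).$$

The symmetric bound gives $v_k(s)\to\theta_s$ for all $s$, which would end the repair. So every repair ends almost surely. All counts tend to infinity. Once they exceed $8KV/\delta^2$, each return to $c$ is final with conditional probability at least $1/2$, by (2). Hence there are finitely many repairs almost surely, proving (ii).

*Step 4: Convergence.* Suppose every $\lambda_s>0$. On $B_2$, class choice frequencies are bounded away from zero uniformly in large $\beta$, and the derivatives of the logit probabilities are $O(\beta e^{-\beta\delta})$. So $\|Dg\|_\infty\le1/2$ on $B_2$ for large $\beta$. Then $g$ has a unique fixed point $\mathbf v^*$ in $B_2$, and all eigenvalues of $Dg(\mathbf v^*)-I$ have negative real part. On the event under study, Lemma A.1(ii) shows that $d:=\limsup_k\|\mathbf v_k-\mathbf v^*\|_\infty$ satisfies $d\le d/2$. Thus $d=0$. □

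## B Proof of Theorem 1

Throughout this section, $K:=2h-1$. We refer to the oracle's labels as *levels*.

### B.1 Pooling with fixed weights

In the first lemma, $m_j$ is the sampling weight on payoffs at level $j$.

**Lemma B.1.** *Let $m=(m_1,\dots,m_h)$ be finite atomless measures with full support on $[0,1]$. There is an array $\tau(m)\in[0,1]^{(2h-2)\times h}$, continuous in $m$ for total variation, such that the labels*

$$\gamma(j,z):=1+\#\{e:\ z>\tau_{ej}(m)\},\qquad z\in(0,1],$$

*have two properties.*

*(i) If $j<j'$ and $z\le z'$, then $\gamma(j,z)<\gamma(j',z')$. In particular, $\gamma(j,z)\ge j$.*

*(ii) There are $0\le\theta_1\le\dots\le\theta_K\le1$ such that, for every $i$,*
$$\sum_j\int\mathbf 1\{\gamma(j,z)=i\}\,(z-\theta_i)\,dm_j(z)=0.$$

*Proof. Step 1: The two lists.* Let $w_j$ be the mass of $m_j$ and $\bar z_j\in(0,1)$ its mean. Let $\vartheta$ minimize $\sum_jw_j(\bar z_j-\vartheta_j)^2$ over nondecreasing vectors. The minimizer is unique, lies in $(0,1)^h$, and is continuous in $m$. Define

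$$L_j:=\sum_{p\le j}\int(\vartheta_p-z)^+dm_p,\qquad H_j:=\sum_{p\le j}\int(z-\vartheta_p)^+dm_p,$$

with $L_0=H_0=0$. Both sequences are strictly increasing, and $H_j-L_j=\sum_{p\le j}w_p(\bar z_p-\vartheta_p)$.

Lowering $\vartheta_1,\dots,\vartheta_j$ by a common amount is always feasible. Raising them slightly is feasible if $j=h$ or $\vartheta_j<\vartheta_{j+1}$. The first-order conditions therefore give

$$L_j\le H_j,\qquad\text{with equality if }j=h\text{ or }\vartheta_j<\vartheta_{j+1}.\tag{3}$$

Call $(j,z)$ *low* if $z\le\vartheta_j$ and *high* otherwise. Its position in its list is

$$u(j,z):=\begin{cases}L_{j-1}+\int_0^z(\vartheta_j-y)\,dm_j(y),&\text{if low},\\[3pt] H_{j-1}+\int_{\vartheta_j}^z(y-\vartheta_j)\,dm_j(y),&\text{if high}.\end{cases}$$

The two branches are continuous increasing bijections onto $(L_{j-1},L_j]$ and $(H_{j-1},H_j]$. Let the *cuts* $b_1,\dots,b_{2h-2}$ be $L_1,H_1,\dots,L_{h-1},H_{h-1}$, and set

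$$\gamma(j,z):=1+\#\{e:\ u(j,z)>b_e\}.$$

*Step 2: Thresholds.* By (3), a cut $L_p$ or $H_p$ with $p\ge j$ is at least $L_j$, so no low point of level $j$ exceeds it. A cut with $p<j$ is at most $H_{j-1}$, so every high point of level $j$ exceeds it. In either case $\{z:u(j,z)>b_e\}$ has the form $(\tau_{ej},1]$.

The cuts are continuous in $m$, and so is $u(j,z)$ at each $z\ne\vartheta_j$. The equation $u(j,z)=b_e$ has at most two solutions. Dominated convergence applied to $1-\tau_{ej}=\int_0^1\mathbf 1\{u(j,z)>b_e\}\,dz$ shows that $\tau$ is continuous.

*Step 3: Property (i).* It suffices to find a cut $b$ with $u(j,z)\le b<u(j',z')$. If $(j,z)$ is low, take $b=L_j$ and use (3). If both points are high, take $b=H_j$. If $(j,z)$ is high and $(j',z')$ is low, then $\vartheta_j<z\le z'\le\vartheta_{j'}$. So $\vartheta_p<\vartheta_{p+1}$ for some $p$ with $j\le p<j'$, and we take $b=L_p=H_p$.

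*Step 4: Property (ii).* The map $u$ sends the measures $(\vartheta_j-z)^+dm_j$, summed over $j$, to Lebesgue measure on $(0,L_h]$. It does the same to the measures $(z-\vartheta_j)^+dm_j$, because $H_h=L_h$. A label is an interval of values of $u$, so its deficit and surplus are equal:

$$\sum_j\int\mathbf 1\{\gamma(j,z)=i\}\,(z-\vartheta_j)\,dm_j=0.$$

If $\vartheta_p<\vartheta_{p+1}$, the cut $L_p=H_p$ places every point of level at most $p$ strictly below every point of higher level. Hence $\vartheta_j$ takes a single value $\theta_i$ on each label $i$ in use, and these values are nondecreasing in $i$. Extend them monotonically to unused labels. □

### B.2 Endogenous weights

Fix a problem, an oracle ranking $\ell:\mathcal A\to\{1,\dots,h\}$, and $\varepsilon,\nu\in(0,1)$. Smooth the payoffs by setting

$$z_a:=(1-\nu)\mu_a+\nu U_a,$$

with $U_a$ independent and uniform on $(0,1)$. Then $|z_a-\mu_a|\le\nu$. Write $z(B)$ for the average of $z_a$ over $B$. Expectations are over these variables and an independent menu $\psi\sim f$. For a random ranking $c$ and numbers $\theta_i$, define

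$$\lambda_i(c):=\Pr\big(\max\nolimits_\psi c=i\big),\qquad Y_i(c):=\mathbb E\big[\mathbf 1\{\max\nolimits_\psi c=i\}\,\big(z(\psi^c)-\theta_i\big)\big].$$

The next lemma makes the weights consistent with choices. It also places in the bottom class a reserve of poor alternatives, those with $z_a\le q$, which will later break ties.

**Lemma B.2.** *There are $q\in(0,1]$ and a random ranking $c^1$ with labels in $\{1,\dots,K\}$, where $c^1(a)$ is determined by $\ell(a)$ and $z_a$ and equals $1$ when $z_a\le q$, such that:*

*(i) $\mathbb E\,z(\psi^{c^1})\ge\mathbb E\,z(\psi^\ell)-\varepsilon$.*

*(ii) If $q<1$, then, with $E:=\{\max_\psi c^1=1\}$,*
$$\Delta:=\mathbb E\Big[\mathbf 1_E\,\frac1{|\psi|}\sum_{a\in\psi}(q-z_a)^+\Big]=\varepsilon,$$
*and there are $q\le\theta_1\le\dots\le\theta_K\le1$ for which*
$$Y_1(c^1)\le h\nu-\varepsilon,\qquad |Y_i(c^1)|\le h\nu\quad(i\ge2).$$

*Proof. Step 1: A fixed point.* Take any $(\tau,q)\in[0,1]^{(2h-2)\times h}\times[0,1]$. Set $c^0(a):=0$ if $z_a\le q$, and $c^0(a):=1+\#\{e:z_a>\tau_{e,\ell(a)}\}$ otherwise. Let $c^1:=\max\{c^0,1\}$, and define $E$ and $\Delta$ by the formulas above. Draw $a^0$ uniformly from $\psi^{c^0}$ and put

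$$m_j(D):=\Pr\big(\ell(a^0)=j,\ z_{a^0}\in D,\ z_{a^0}>q\big)+\nu\,\mathrm{Leb}(D).$$

These measures are atomless and have full support. Because the $z_a$ are atomless, a small change in $(\tau,q)$ changes $c^0$ only with small probability. So $\Delta$ is continuous in $(\tau,q)$, and so is $m$ in total variation. By Lemma B.1 and Brouwer's theorem, the map

$$(\tau,q)\longmapsto\big(\tau(m),\ \operatorname{proj}_{[0,1]}(q+\varepsilon-\Delta)\big)$$

has a fixed point. There $q>0$, since $q=0$ gives $\Delta=0$. Hence $\Delta\le\varepsilon$, with equality if $q<1$. Moreover, $c^0(a)=\gamma(\ell(a),z_a)$ whenever $z_a>q$.

*Step 2: Welfare.* Let $B:=\psi^\ell$ and $C:=\psi^{c^1}$. Outside $E$, all members of $C$ have $z_a>q$. If $a\in C\setminus B$ and $b\in B$, then $z_a>z_b$, since otherwise Lemma B.1(i) would give $b$ a higher label than $a$. If $a\in C\cap B$, then every $b\in B$ with $z_b\ge z_a$ is also in $C$, since $\gamma(j,\cdot)$ is nondecreasing. Together these facts give $z(C)\ge z(B)$.

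On $E$ we have $C=\psi$. Let $\tilde z$ be the average of $\max\{z_a,q\}$ over $\psi$, so that

$$\mathbb E\big[\mathbf 1_E\,(\tilde z-z(\psi))\big]=\Delta.\tag{4}$$

If $B=\psi$, then $\tilde z\ge z(B)$. Otherwise the members of $B$ have level at least two. As they carry label $1$, they must have $z_a\le q$, and again $\tilde z\ge q\ge z(B)$. Now (4) gives (i).

*Step 3: Class averages.* Lemma B.1(ii) gives $|Y_i(c^0)|\le h\nu$ for $i\ge1$, because the Lebesgue terms have total mass $h\nu$. Replace each $\theta_i$ by $\max\{\theta_i,q\}$. The bound survives, since $z(\psi^{c^0})>q$ when the top label is positive. For $i\ge2$ we have $Y_i(c^1)=Y_i(c^0)$.

Finally, $\tilde z\le z(\psi^{c^0})$ when $\max_\psi c^0=1$, and $\tilde z=q\le\theta_1$ when $\max_\psi c^0=0$. By (4),

$$Y_1(c^1)+\Delta=\mathbb E\big[\mathbf 1_E\,(\tilde z-\theta_1)\big]\le Y_1(c^0)\le h\nu.\qquad\square$$

### B.3 Breaking ties and rounding

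*Proof of Theorem 1.* It suffices to prove the theorem with $3\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1$. Suppose it fails. Then there are $(M,\eta_n)$-diffuse problems, with $\eta_n\to0$, none of which has a ranking of the required kind. Apply Lemma B.2 to the $n$th problem, with an optimal oracle ranking $\ell$ and $\nu=1/(n+1)$. Below, $o(1)$ refers to $n\to\infty$.

If $q=1$, then $c^1$ has a single class, so it is self-sustaining, and it earns at least $W^{\rm or}(h)-\varepsilon-2\nu$. Hence $q<1$ for all large $n$.

*Step 1: Removing negligible classes.* Pass to a subsequence along which each $\lambda_i(c^1)$ has a limit $\bar\lambda_i$. We have $\bar\lambda_1\ge\varepsilon$, since $\Pr(E)\ge\Delta$. Put

$$J:=\{i\ge2:\bar\lambda_i>0\},\qquad \lambda:=\min_{i\in J\cup\{1\}}\bar\lambda_i,\qquad \rho:=\frac{\varepsilon\lambda}{32M}.$$

Obtain $c^2$ from $c^1$ by changing every label outside $J$ to $1$. The top label of a menu and the set carrying it are unchanged whenever that label was in $J\cup\{1\}$. So each $\lambda_i$, each $Y_i$ and the expected payoff change by $o(1)$.

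*Step 2: Separating the averages.* Obtain $c^3$ from $c^2$ by promoting reserve alternatives independently. An alternative with $z_a\le q$ receives label $i\in J$ with probability $\rho^i$, and otherwise keeps label $1$. The menu contains an alternative promoted to a label of at least $i$ with probability at most $2M\rho^i$. In particular, it contains any promoted alternative with probability at most $2M\rho^2$. For large $n$, therefore,

$$\lambda_i(c^3)\ge\lambda/2\quad(i\in J\cup\{1\}),\qquad Y_1(c^3)\le-\varepsilon+4M\rho^2+o(1),$$

and $\mathbb E\,z(\psi^{c^3})\ge W^{\rm or}(h)-2\varepsilon-o(1)$.

Fix $i\in J$. Promotions to labels below $i$ do not affect the integrand of $Y_i$, which lies in $[-1,1]$. Hence

$$Y_i(c^3)\ge-4M\rho^i-o(1).\tag{5}$$

For an upper bound, ignore promotions to labels above $i$, at a cost of at most $4M\rho^{i+1}$. Let $P$ be the set of members of $\psi$ promoted to $i$. There are three cases.

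- If $\max_\psi c^2>i$, the integrand stays zero.
- If $\max_\psi c^2=i$, alternatives with $z_a\le q$ join alternatives with $z_a>q$, so the integrand does not rise.
- If $\max_\psi c^2<i$, the integrand stays zero when $P$ is empty and otherwise becomes $z(P)-\theta_i$. As $\theta_i\ge q$, it is at most $-|\psi|^{-1}\sum_{a\in P}(q-z_a)\le0$.

The third case includes $E$, where the last bound has expectation $-\rho^i\Delta=-\varepsilon\rho^i$. Thus $Y_i(c^3)\le-\varepsilon\rho^i+4M\rho^{i+1}+o(1)$. By the choice of $\rho$, for large $n$,

$$Y_i(c^3)\le-\tfrac12\varepsilon\rho^i\qquad\text{for all }i\in J\cup\{1\}.\tag{6}$$

Let $G_i:=\theta_i+Y_i(c^3)/\lambda_i(c^3)$ be the mean smoothed payoff of label $i$ when it is chosen. For $i<i'$ in $J\cup\{1\}$, the bounds (5) and (6) and $\theta_i\le\theta_{i'}$ give

$$G_{i'}-G_i\ \ge\ \tfrac12\varepsilon\rho^i-\frac{8M\rho^{i+1}}{\lambda}-o(1)\ \ge\ \tfrac14\varepsilon\rho^K-o(1).\tag{7}$$

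*Step 3: Choosing a deterministic partition.* For a deterministic ranking $c$, let

$$F_i(c):=\sum_{\psi:\,\max_\psi c=i}f(\psi),\qquad R_i(c):=\sum_{\psi:\,\max_\psi c=i}f(\psi)\,\mu(\psi^c).$$

Then $\mathbb E F_i(c^3)=\lambda_i(c^3)$ and $|\mathbb E R_i(c^3)-\lambda_i(c^3)G_i|\le\nu$.

We use the Efron–Stein inequality in the following form: if changing the $a$th of several independent inputs changes a function by at most $d_a$, its variance is at most $\sum_ad_a^2$ (Boucheron, Lugosi and Massart, 2013, Ch. 3). The labels $c^3(a)$ are independent, and changing one of them changes $F_i$ and $R_i$ by at most $f_a$. All these variances are thus at most $\sum_af_a^2\le M\eta_n\to0$.

By Chebyshev's inequality, some realization $c$ of $c^3$ has every $F_i(c)$ and $R_i(c)$ within $o(1)$ of its expectation. It uses only labels in $J\cup\{1\}$. For large $n$, each of these is chosen with probability at least $\lambda/3$, and the averages $R_i(c)/F_i(c)$ are strictly increasing by (7). So $c$ is self-sustaining, and

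$$W(c)=\sum_iR_i(c)\ge W^{\rm or}(h)-2\varepsilon-o(1).$$

This contradicts the choice of the problems. □

## C Lower bounds in replicated problems

*Proof of Theorem 2.* The alternatives are $x_1,\dots,x_h$ and $y_1,\dots,y_h$, with

$$\mu_{x_j}=\frac{j-1}{3h},\qquad \mu_{y_j}=1-\frac{h-j}{3h}.$$

The menus $\{x_h\}$ and $\{y_1\}$ have probability $9/20$ each. The $2h-2$ pairs $\{x_j,x_{j+1}\}$ and $\{y_j,y_{j+1}\}$ share the remaining $1/10$ equally. Giving label $j$ to all copies of $x_j$ and $y_j$ attains $W^*$. Fix a replica and a partition with $K\le2h-2$ classes.

*Step 1: Pooled averages.* Call a set $U$ of classes *inverted* if it holds at least $9/10$ of the copies of $x_h$ and at most $1/10$ of the copies of $y_1$. Note that $\frac12-\mu_{x_h}=\mu_{y_1}-\frac12>\frac16$. Whatever Clara chooses in pairs, the strong law gives, almost surely,

$$\limsup_k\frac1k\sum_{s\in U}n_k(s)\Big(v_k(s)-\frac12\Big)\le-\frac9{20}\cdot\frac8{10}\cdot\frac16+\frac1{10}\cdot\frac12<0.$$

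Symmetrically, the corresponding lower limit for the complement of $U$ is positive. There are finitely many sets $U$. So from some date on, every inverted set contains a class valued below $1/2$, and its complement contains a class valued above $1/2$.

*Step 2: Mistakes.* At such a date, number the classes $1,\dots,K$ in weakly increasing order of valuation. Let $Q(a)$ be the class number of a uniformly drawn copy of $a$. Suppose that, in each of the $2h-2$ pairs,

$$\Pr\big(Q(\text{better})\le Q(\text{worse})\big)\le1/20.\tag{8}$$

Fix an integer median of each $Q(a)$. The medians increase strictly along both chains, since otherwise the probability in (8) would be at least $1/4$. Thus the median of $Q(x_{h-1})$ is at least $h-1$, and the median of $Q(y_2)$ is at most $K-(h-2)\le h$. By independence and (8),

$$\Pr\big(Q(x_h)\le h-1\big)\le1/10,\qquad \Pr\big(Q(y_1)\ge h\big)\le1/10.$$

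The classes numbered $h$ and above then form an inverted set, contradicting Step 1.

So (8) fails for some pair. When $Q(\text{better})\le Q(\text{worse})$, the worse alternative is chosen with probability at least $1/2$, whether or not the two share a class. The expected loss at every late date is therefore at least

$$\frac1{10(2h-2)}\cdot\frac1{20}\cdot\frac12\cdot\frac1{3h}\ \ge\ \frac1{2400\,h^2}.$$

Lemma A.1(iii) completes the proof. □

*Proof of Theorem 3.* Take an integer $n\ge2K/\delta$, and put

$$d:=\frac1{3n+1},\qquad\alpha:=\frac{\delta}{2K},\qquad\zeta:=\frac{\alpha d}{4n}.$$

For $i=1,\dots,n$ there is a *winner* $w_i$ with mean $(3i+1)d$ and a *loser* $l_i$ with mean $3id$. Menu probabilities are proportional to the weights $\zeta^i$ for $\{w_i\}$, $\zeta^{n+1-i}$ for $\{l_i\}$, and $\zeta^{n+1}$ for $\{w_i,l_i\}$. The ranking $\ell$ puts winners above losers.

All pairs have the same payoff gap. By Lemma A.1(iii), it suffices to show that, at all late dates, the winner is chosen with probability at most $(1+\delta)/2$ conditional on the menu being a pair. A partition into at most $K$ payoff intervals separates fewer than $K$ of the $n$ pairs, so the bound holds in that case.

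Now let the partition refine $\ell$. Call a class *substantial* for an alternative if it contains at least a fraction $\alpha$ of its copies. Suppose $s$ is substantial for $w_i$. It contains only winners and is chosen with weight at least $\alpha\zeta^i$. The menus in which it can deliver a mean above $\mu_{w_i}$ have total weight at most $2n\zeta^{i+1}$. Hence, for all $\mathbf v$,

$$g_s(\mathbf v)\le\mu_{w_i}+2n\zeta/\alpha=\mu_{w_i}+d/2.$$

Symmetrically, $g_{s'}(\mathbf v)\ge\mu_{l_i}-d/2$ if $s'$ is substantial for $l_i$. By Lemma A.1(ii), eventually

$$v_k(s)<(3i+2)d,\qquad v_k(s')>(3i-1)d$$

for all such $i$, $s$ and $s'$.

If $v_k(s)\ge v_k(s')$, then $v_k(s)\in\big((3i-1)d,(3i+2)d\big)$. These intervals are disjoint, so this can happen for at most $K$ indices $i$. For any index, the probability that one of the two copies in the pair lies in a class that is not substantial for it is at most $K\alpha$. Outside a fraction $K/n+K\alpha\le\delta$ of pairs, the loser therefore has the higher valuation. The winner is chosen with probability at most $\delta+(1-\delta)/2$, as required. □

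## D Proof of Theorem 4

*Part (i).* Write $a\succ b$ if $a$ is the best alternative in a supported menu that also contains $b\ne a$. A ranking attains $W^*$ exactly when $a\succ b$ implies $c(a)>c(b)$. So every $\succ$-chain has at most $h$ elements.

Let $\ell(a)\le h$ be the number of elements in the longest chain descending from $a$, and let $m_a$ be the probability that $a$ is the best alternative in the menu. Then $a\succ b$ implies both $\ell(a)>\ell(b)$ and $\mu_a>\mu_b$. Also, $m_a>0$ whenever $\ell(a)\ge2$. Under any ranking that attains $W^*$, the set $I_s$ is the $m$-weighted mean payoff of $s$ if $s$ has positive weight, and the payoff range of $s$ otherwise. We use this description of $I_s$ below.

We prove the following by induction on $j$. If $\ell$ takes at most $j$ values on $B\subseteq\mathcal A$, then $B$ has a ranking with at most $2^j-1$ classes that respects $\succ$ and has strictly ordered intervals $I_s$.

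If $B$ is empty there is nothing to prove, and if $\ell$ is constant on $B$, one class suffices. Otherwise let $\underline\ell<\overline\ell$ be its extreme values on $B$, and set

$$\Phi(t):=\sum_{a\in B:\,\ell(a)=\underline\ell}m_a(\mu_a-t)^+\ -\sum_{a\in B:\,\ell(a)=\overline\ell}m_a(t-\mu_a)^+.$$

Let $a_0$ be a worst member of $B$ of level $\overline\ell$. Then $\Phi(\mu_{a_0})\ge0$. Since $m_{a_0}>0$, we have $\Phi(t)<0$ for $t>1$. By continuity, $\Phi$ has a zero $\theta\ge\mu_{a_0}$. Split $B$ into

$$B^-:=\{a\in B:\mu_a<\theta,\ \ell(a)<\overline\ell\},\qquad B^+:=\{a\in B:\mu_a>\theta,\ \ell(a)>\underline\ell\},$$

and the remainder $C$. The set $C$ contains $a_0$, and $\sum_{a\in C}m_a(\mu_a-\theta)=\Phi(\theta)=0$. So $I_C=\{\theta\}$.

Rank $B^-$ and $B^+$ by induction, and place $C$ between them as one class. The intervals are strictly ordered, because payoffs in $B^-$ are below $\theta$ and payoffs in $B^+$ are above it. There are at most $2(2^{j-1}-1)+1=2^j-1$ classes.

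It remains to check $\succ$. Let $a\succ b$ in $B$, so that $\ell(a)>\underline\ell$ and $\ell(b)<\overline\ell$. If $\mu_a>\theta$, then $a\in B^+$. Otherwise $\mu_b<\theta$, and so $b\in B^-$. In both cases, either $a$ lies in a strictly higher part than $b$, or both lie in $B^+$ or both in $B^-$, where the induction hypothesis applies. Taking $B=\mathcal A$ and using Proposition 1 proves (i).

*Part (ii).* We define alternatives and pairs recursively. The structure $\mathcal P_1$ has one alternative. In increasing order of payoff, $\mathcal P_h$ consists of a lower copy of $\mathcal P_{h-1}$, two new alternatives $x$ and $y$, and an upper copy of $\mathcal P_{h-1}$. Its pairs are those of the two copies, together with $\{x,a\}$ for each $a$ in the lower copy and $\{y,a\}$ for each $a$ in the upper copy.

An oracle needs only $h$ labels. It gives $x$ label $h$ and $y$ label $1$, keeps the labels of the lower copy, and adds one to those of the upper copy.

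Let the $n$ alternatives of $\mathcal P_h$ have payoffs $1/n,\dots,1$. List them recursively in the order $x$, $y$, lower copy, upper copy. Give the singleton menu of the $i$th listed alternative weight $\zeta^i$, and every pair weight $\zeta^{n+1}$. Call the first-listed member of a class its *leader*. For $\zeta$ small enough, $g_s(\mathbf v)$ is within $1/(4n)$ of the leader's payoff, for every partition, class and $\mathbf v$. By Lemma A.1(ii), valuations are eventually ordered as the leaders' payoffs.

Let $\pi(a)$ be the payoff of the leader of the class of $a$. If $\pi(\text{better})\le\pi(\text{worse})$ in some pair, the worse alternative is eventually chosen there with probability at least $1/2$. This causes a loss bounded away from zero, uniformly over partitions, sensitivities and priors. It thus suffices to show that a partition has at least $2^h-1$ classes if $\pi(\text{better})>\pi(\text{worse})$ in every pair.

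This is clear for $h=1$. For $h\ge2$, the alternative $x$ is listed first and $y$ second, so $\pi(x)=\mu_x$ and $\pi(y)\in\{\mu_x,\mu_y\}$. For $a$ in the lower copy and $b$ in the upper copy,

$$\pi(a)<\pi(x)\le\pi(y)<\pi(b).$$

A class that meets one of the copies is therefore contained in it. By induction, each copy contains at least $2^{h-1}-1$ classes, and the class of $x$ is one more. □
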